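# Sub-Task Supervision Needs Either One Label per Example or Nearly All of Them

Claude

*Autonomous unpublished manuscript*

## Abstract

A compounded task that cannot be learned end to end can become learnable when each training example carries the labels of all its $T$ sub-tasks. Wies, Levine and Shashua (2023) asked what happens when this supervision is limited. We determine, up to a factor $T^{o(1)}$, how many labels each example must carry, for every learnable class from which the sub-tasks may be drawn. There are only two answers. If unions of concepts from the class are efficiently learnable, one label per example suffices, whatever the length and depth of the task. Otherwise, $T^{1-\gamma}$ labels do not suffice for any $\gamma>0$, even if the learner chooses them adaptively. The result is an equivalence between non-uniform polynomial-time learning problems, and it uses no hardness assumption. It places bounded fan-in gates on the first side. Unless DNF formulas are learnable, it places linear next-token predictors over fixed features on the second.

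## 1 Introduction

Sequence-to-sequence models are commonly taught multi-step problems from worked solutions. Wies et al. (2023) explained why this helps. When the labels of all sub-tasks are concatenated to the input, each step becomes a separate, easy learning problem, and the errors of the steps merely add up. The same argument underlies later theories of chain-of-thought learning (Malach, 2024; Joshi et al., 2025).

Complete solutions are expensive, and Wies et al. closed by asking about limited supervision. Suppose that an annotator will answer only $k$ intermediate questions about each example. One might hope to compensate with about $T/k$ times as many examples, since every sub-task is then labeled as often as before.

The difficulty is that the inputs of a step are no longer given. The learner must compute them with its own imperfect versions of the earlier steps. Its mistakes act as noise in the next learning problem, and this noise may grow at every step. We determine exactly when the growth can be prevented.

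**Theorem 1 (Informal).** *Let $\mathcal C$ be an efficiently learnable class. Consider tasks with $T$ sub-tasks, each consisting of one call to an unknown concept in $\mathcal C$, with known pre-processing and post-processing. Exactly one of the following holds.*

- *Unions of concepts from $\mathcal C$ and their complements are efficiently learnable. Then all such tasks are efficiently learnable from **one** sub-task label per example.*
- *These unions are not efficiently learnable. Then, for every $\gamma>0$, **no** efficient learner learns all such tasks from $T^{1-\gamma}$ labels per example.*

Our contributions are:

1. An algorithm that turns any learner for unions into a learner for arbitrarily deep chains, with one label per example.
2. A converse for every class. A learner that saves any power of $T$ in supervision can be converted into one that needs a single label.
3. A separation between decomposing a task and concatenating its sub-tasks. Unless DNF is learnable, linear sub-tasks must be labeled together, on the same example.

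Section 3 defines the setting. Section 4 gives the algorithm and Section 5 the converse. Section 6 combines them and classifies concrete classes. Remaining proof details are in the appendices.

## 2 Related Work

**Complete supervision.** Wies et al. (2023) treat steps of bounded fan-in. Malach (2024) and Joshi et al. (2025) treat general learnable steps, including linear ones. Hanneke et al. (2026) compare the sample complexities of complete and end-to-end supervision, and Joshi et al. (2026) study chains written by several teachers. Daniely (2026) learns deep label hierarchies with residual networks when each example carries all its labels. He leaves examples with a single positive label to future work.

**Partial supervision.** The closest earlier result is due to Rivest and Sloan (1994). They learn Boolean circuits one gate at a time, on separate examples, using predictors that may abstain. Their method enumerates polynomially many candidates for each gate. Our algorithm keeps their idea of abstention and replaces enumeration by a condition that we prove necessary. Rajaraman et al. (2026) learn semiautomata from subpolynomially many intermediate queries. There, a query returns a whole state, and the learner may construct its own instances. We know of no earlier classification of step classes by the supervision they require.

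**Techniques.** Section 4 builds on boosting (Schapire, 1990) and reliable learning (Kalai et al., 2012). Lemma 2 is in the spirit of the equivalence between learning and refutation (Vadhan, 2017). In Section 5, masking values and scattering them over random positions come from private circuits (Ishai et al., 2003). Those circuits have secret randomness, whereas our labels are deterministic functions of a visible input. Our stopping rule is inspired by the level-by-level corrections in the dual polynomials of Thaler (2016). The sparse minimax argument follows Lipton and Young (1994).

## 3 The Analyzed Sequence-to-Sequence Setting

A *step class* is a sequence $\mathcal C=(\mathcal C_\lambda)$ of nonempty sets of functions $\{0,1\}^\lambda\to\{0,1\}$. We take it to be closed under complement, since post-processing can negate a concept anyway.

A *wiring* consists of integers $d,T,\lambda$ and Boolean circuits $\pi_t,\Gamma_t$ for $t\le T$. Its description length is $N\ge d+T+\lambda$. Together with concepts $c_1,\dots,c_T\in\mathcal C_\lambda$, it defines a *chain* on inputs $x\in\{0,1\}^d$:

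$$z_t=\Gamma_t\big(x,\;z_{<t},\;c_t(\pi_t(x,z_{<t}))\big)\in\{0,1\},\qquad y=z_T .$$

The wiring is known and the concepts are unknown. The circuit decompositions of Wies et al. are the case in which $\mathcal C$ contains the functions of $O(1)$ coordinates, $\pi_t$ pads the prefix, and $\Gamma_t$ returns its last argument.

A learner with *budget* $k=k(T)$ receives the wiring and an accuracy $\epsilon$. It draws independent examples $(x,y)$, with $x$ from an unknown distribution. It may read at most $k$ of the labels $z_t$ of each example, adaptively and in any order across examples. It must output a circuit that predicts $y$ with expected error at most $\epsilon$, for every wiring, choice of concepts and distribution.

A learner is *efficient* if it runs in time $\mathrm{poly}(N,1/\epsilon)$. Throughout, efficient algorithms may use advice that depends only on their size and accuracy parameters.

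We say that *unions of $\mathcal C$ are learnable* if the functions

$$(u_1,\dots,u_m)\mapsto c_1(u_1)\vee\dots\vee c_m(u_m),\qquad c_i\in\mathcal C_\lambda,$$

can be learned from ordinary labeled examples, under every distribution, in time $\mathrm{poly}(\lambda,m,1/\epsilon)$.

Call step $t$ *active* on a prefix if $\Gamma_t$ depends on its last argument there. The following is the usual teacher-forcing argument.

**Lemma 1.** *Chains over $\mathcal C$ are efficiently learnable with budget $T$ if and only if $\mathcal C$ is efficiently learnable.*

*Proof.* For necessity, take $T=1$. For sufficiency, a fully labeled example on which step $t$ is active reveals an input and output of $c_t$. Either such examples are rare enough to ignore, or enough can be collected in polynomial time. Each step can thus be learned to expected error $\epsilon/T$ on true prefixes. A wrong answer requires a first wrong step, so a union bound finishes the proof. ∎

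## 4 Compounded Learnability From One Label per Example

Both directions of Theorem 1 pass through a testing problem. Let $1/\delta$ be an integer. A *planted pair of rate $\delta$* consists of distributions $P_0,P_1$ and a concept $c\in\mathcal C_\lambda$ with

$$P_0(c=1)=0,\qquad P_1(c=1)\ge\delta .$$

A *test of size $S$* is a randomized circuit with at most $S$ gates, not counting negations. It receives $S$ samples from each distribution and one challenge, and outputs $\pm1$. Its *advantage* is its expected output on a challenge from $P_1$, minus that on a challenge from $P_0$.

The class $\mathcal C$ is *detectable* if, for some polynomial $S=S(\lambda,1/\delta)$ and all $\lambda,\delta$, one test of size $S$ has advantage at least $1/S$ on every planted pair of rate $\delta$.

**Lemma 2.** *Unions of $\mathcal C$ are learnable if and only if $\mathcal C$ is detectable.*

The next lemma stops errors from growing. It finds a set that misses far fewer correctly labeled positive examples than there are corrupted examples. Both lemmas are proved in Appendix A.

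**Lemma 3.** *Let $\mathcal C$ be detectable, let $\eta,\theta\in(0,1)$ with $3/\theta$ an integer, and put $S=S(\lambda,3/\theta)$. Suppose a sampler returns either nothing or a pair $(u,b)$, and $\Pr[b\ne c(u)]\le\eta$ for some $c\in\mathcal C_\lambda$. In time $\mathrm{poly}(\lambda,1/\theta,1/\eta,\log(1/\beta))$, with probability $1-\beta$, one can find a circuit for a set $U$ with*

$$\Pr[b=c(u)=1,\ u\notin U]\le\theta\eta,\qquad \Pr[b=0,\ u\in U]\le 256S^2\eta/\theta .$$

The learner maintains a predicted prefix $\hat z_{<t}(x)$ and may abstain. Once it abstains on $x$, it does so at all later steps.

> **Algorithm 1.** Set $\theta=1/(2T)$, $S=S(\lambda,6T)$ and $\eta=\epsilon/(2100S^2T^2)$. For $t=1,\dots,T$:
>
> 1. Define a sampler as follows. Draw a fresh $x$. Return nothing if the predictor abstains or step $t$ is inactive on $(x,\hat z_{<t})$. Otherwise read $z_t$, and return $u=\pi_t(x,\hat z_{<t})$ with the bit $b$ satisfying $\Gamma_t(x,\hat z_{<t},b)=z_t$.
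> 2. Apply Lemma 3 to obtain $U_1$. Apply it with $b$ negated to obtain $U_0$.
> 3. Extend the predictor. On inactive prefixes, use the known value of $\Gamma_t$. On active prefixes, if $u$ lies in exactly one set $U_b$, use $b$ as the concept's value. Otherwise abstain.
>
> Output $\hat z_T$, with abstentions replaced by $0$.

**Theorem 2.** *If $\mathcal C$ is detectable, Algorithm 1 efficiently learns chains over $\mathcal C$ with budget $1$.*

*Proof.* Take $\beta=\epsilon/(4T)$ and suppose every call to Lemma 3 succeeds. Call $x$ a *silent error* if the predicted prefix is wrong and the predictor has not abstained. We show by induction that silent errors have probability at most $t\eta/T$ after step $t$.

The sampler has $b\neq c_t(u)$ only on earlier silent errors, so Lemma 3 applies. A new silent error requires $b=c_t(u)$ and $u\notin U_b$. This has probability at most $2\theta\eta=\eta/T$, as required.

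At each step, $u$ lies in both sets with probability at most $1024S^2T\eta$. It lies in neither with probability at most $\eta+2\theta\eta\le2\eta$. The final error is therefore at most $1027S^2T^2\eta\le\epsilon/2$. Failed calls add at most $\epsilon/2$ to the expected error.

The value $S$ does not depend on $\eta$, so $1/\eta$ is polynomial. Each step appends a polynomial-size circuit to the predictor, so the total time is polynomial. ∎

This direction adds no advice: a uniform learner for unions gives a uniform learner for chains.

## 5 Hiding a Chain From Nearly Complete Supervision

A class that is not detectable provides an encryption scheme. The key is a planted pair, and a bit $b$ is encrypted as a fresh sample from $P_b$.

**Lemma 4.** *Suppose $\mathcal C$ is not detectable. For every integer $B\ge1$ there are $\lambda,\delta$, with $\kappa=\lambda/\delta$ arbitrarily large, and a distribution $\mu$ on planted pairs of rate $\delta$ with the following property. For any string of $Q\le\kappa^B$ bits, no circuit with $\kappa^B$ gates distinguishes its encryption from that of $0^Q$, under a key drawn from $\mu$, with probability gap above $Q\kappa^{-B}$.*

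The key's concept always decrypts $0$ correctly, and decrypts $1$ with probability at least $\delta$. The OR of many calls on repeated encryptions decrypts reliably. But each call is a sub-task, and reading its value may let the learner learn the key. The calls must therefore be masked by randomness that the learner does not know.

We arrange the chain in levels, each of which decrypts the masks of the level above it. The regress ends at a level that is lucky enough to decrypt its own masks directly. The remaining task is to hide the dependence of the endpoint on this luck. Lemmas 4–7 are proved in Appendix B.

Fix a constant $\gamma\in(0,1]$ and a constant integer $r\ge2$, and set

$$g=18\kappa^{r+1},\quad L=g^2,\quad M=2^rg^2,\quad A=rM,\quad R=r+(r+1)\kappa^3,\quad Z=LRA .$$

Let $n$ be the least prime with $n\ge Z^{12/\gamma}$. Then $n$ is polynomial in $\kappa$. We take $\kappa$ large enough that $\log_2 n\le\kappa$.

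### 5.1 The labels of one level

A level is a binary table with $R$ rows and with columns indexed by $\mathbb F_n$. The first $r$ rows are *seed rows* and the others are *message rows*. Fix an injection $(i,j)\mapsto\langle i,j\rangle$ from $[R]\times[A]$ to $\mathbb F_n$.

The *state* of a level is a pair $(\sigma,a)$. Here $\sigma$ is a polynomial of degree less than $r$ over $\mathbb F_n$, and $a\in\{0,\dots,A\}$ is a *multiplicity*. The level is *dead* if $a=0$ and *alive* otherwise. A state fits in $(r+1)\kappa$ bits.

Given $v\in\{0,1\}^R$, place a point $(i,j)$, for each $i\le R$ and $1\le j\le a$, in row $i$ and column

$$\sigma(\langle i,j\rangle)+v_i\cdot\mathbf 1\{j=1\}.$$

The table $\mathrm{Tab}(\sigma,a,v)$ records the parity of the number of points at each location. Two facts will be used.

- **(F1)** Given $\sigma$ and $a\ge1$, the table determines $v$, since the points with $j\ge2$ can be removed.
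- **(F2)** If $a=1$ and $v$ vanishes on the seed rows, those rows determine $\sigma$ by interpolation.

A limited reader learns almost nothing about $v$, and sees only a low-degree polynomial of $a$.

**Lemma 5.** *Let $\Phi$ be a Boolean decision tree of depth $k$ on tables. There is a real polynomial $\varphi$ of degree less than $r$ such that, for all $a$ and $v$, and for uniform $\sigma$,*

$$\big|\mathbb E_\sigma\Phi(\mathrm{Tab}(\sigma,a,v))-\varphi(a)\big|\le\zeta:=\big(2^{r+1}(RA)^2k/n\big)^r .$$

### 5.2 A stopping rule that hides luck

Let $\alpha_0=1$ and $\alpha_j=Mj$ for $1\le j<r$. Let $\nu_j$ be the Lagrange weights for these nodes, so that

$$\sum_j\nu_j\varphi(\alpha_j)=\varphi(0)\quad\text{whenever }\deg\varphi<r. \tag{1}$$

For $j\ge1$ we have $|\nu_j|=\binom{r-1}{j}/(Mj-1)$. Hence $\sum_{j\ge1}|\nu_j|\le g^{-2}$. Since $\sum_j\nu_j=1$, also $|\nu_0-1|\le g^{-2}$. Define a probability distribution by $\rho_j=g|\nu_j|$ for $j\ge1$ and $\rho_0=1-\sum_{j\ge1}\rho_j\ge1-1/g$.

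Each alive level has a number $o$, its *odds* of being the last. The next level is chosen by one of two moves.

- **Free move.** With probability $o/(1+o)$, stop: all deeper levels are dead. With probability $\rho_j/(1+o)$, the next level has multiplicity $\alpha_j$ and odds $1/g$.
- **Forced move.** With probability $(\rho_j+o\nu_j)/(1+o)$, the next level has multiplicity $\alpha_j$ and odds
$$o'_j=\frac1g+\Big(1+\frac1g\Big)\frac{o\,\nu_j}{\rho_j}.$$

A forced move never stops. Nevertheless, it differs from a free move only by a signed measure that (1) annihilates.

**Lemma 6.** *Let $0\le o\le1/3$.*

1. *The forced move is a probability distribution. It picks $\alpha_0$ with probability at least $1/2$, and $1/(2g)\le o'_j\le o+2/g$ for all $j$.*
2. *Suppose all later moves are free. The law of the deeper multiplicities after a forced move, minus their law after a free move, is*
$$\frac{o}{1+o}\Big(\sum_j\nu_j\,[\alpha_j,0,0,\dots]-[0,0,0,\dots]\Big),$$
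*where brackets denote point masses.*

### 5.3 The hard task

Draw independent keys $K_\ell,K'_\ell\sim\mu$ for $\ell\le L$, with concepts $c_\ell,c'_\ell$. These keys are shared by all examples.

**The input distribution.** With probability $1/2$ all levels are dead. Otherwise level $1$ has multiplicity $1$ and odds $1/g$. For $\ell=1,\dots,L$, an alive level $\ell$ proceeds as follows.

1. Draw $\sigma_\ell$ uniformly.
2. Form the *seed block* by encrypting, under $K_\ell$, each entry of the seed rows of $\mathrm{Tab}(\sigma_\ell,1,0)$.
3. Form the *message block* by encrypting, under $K'_\ell$, $\kappa^2$ copies of each bit of the state of level $\ell-1$. Use zeros if $\ell=1$. This gives one ciphertext per message row.
4. Call the level *lucky* if $a_\ell=1$ and $c_\ell$ equals $1$ on all $r$ encryptions of $1$ in the seed block. If it is unlucky and its odds are at most $1/3$, make a forced move. Otherwise make a free move.

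A dead level encrypts zeros in both blocks. Levels beyond $L$ move freely and have no blocks or labels. The input $x$ is the concatenation of all blocks.

Let $v_\ell$ be zero on the seed rows, and let it list the values of $c'_\ell$ on the message block in the other rows. The *intended labels* are the tables $\mathrm{Tab}(\sigma_\ell,a_\ell,v_\ell)$ and $y=\mathbf 1\{a_1>0\}$.

**The wiring.** The chain writes the tables in the order $L,L-1,\dots,1$, row by row, and then writes $y$. Thus $T=LRn+1$. It decodes a state for each level from earlier labels, treating level $L+1$ and any malformed state as dead.

- *Seed rows, when level $\ell+1$ is alive.* Recover $v_{\ell+1}$ by (F1). Take the OR over the copies of each message bit, and read the result as the state $(\sigma,a)$ of level $\ell$. Write the seed rows of $\mathrm{Tab}(\sigma,a,0)$.
- *Seed rows, when level $\ell+1$ is dead.* Each label is the value of $c_\ell$ on the corresponding ciphertext. If each seed row has exactly one $1$, decode $(\sigma,1)$ by (F2). Otherwise the level is dead.
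- *Message rows.* Write row $i$ of $\mathrm{Tab}(\sigma,a,v)$, where $v_i$ is the value of $c'_\ell$ on that row's ciphertext.
- *Answer.* Write whether level $1$ is alive.

Each label uses at most one call to a fixed concept, so this is a chain over $\mathcal C$. The wiring does not depend on the keys. Since $\lambda,r,Z\le n$, its size is at most $n^{O(1)}$, with an exponent independent of $r$ and $\gamma$.

**Lemma 7.** *For every choice of keys, the chain produces the intended labels except with probability $3Ze^{-\kappa}$.*

### 5.4 The lower bound

**Theorem 3.** *If chains over $\mathcal C$ are efficiently learnable with budget $T^{1-\gamma}$ for some $\gamma\in(0,1]$, then $\mathcal C$ is detectable.*

*Proof.* Suppose $\mathcal C$ is not detectable, and run the learner on the task above with $\epsilon=1/10$. It takes time at most $n^q$, for a constant $q$ independent of $r$. Set $r=\lceil2(q+3)/\gamma\rceil$. We will choose $B$ after $r$, and then let $\kappa$ grow as in Lemma 4.

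The budget satisfies $k\le Zn^{1-\gamma}$. For large $\kappa$,

$$\zeta\le\big(2^{r+1}Z^3n^{-\gamma}\big)^r\le n^{-\gamma r/2}\le n^{-q-3}.$$

Consider the following experiment. Draw the keys, $n^q$ training examples and one test example. Answer the learner with the intended labels. Declare *success* if its hypothesis predicts the intended $y$ of the test example. By Lemma 7, success has probability at least $0.9-o(1)$.

We now modify the experiment, always enforcing the learner's time and budget limits. For $\ell=L,L-1,\dots,1$, make the following four changes in order. When we reach level $\ell$, every deeper level moves freely, encrypts only zeros, and uses $v=0$ in its table.

**(a) Let level $\ell$ always move freely.** For $\ell=L$ nothing visible changes. For $\ell<L$, change one example at a time. Condition on the keys, the learner's coins, all other examples, this example's input, and its states and odds down to level $\ell$. The deeper blocks encrypt zeros, so they carry no information about the deeper states.

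Only a forced move is affected. By Lemma 6, the two laws differ only on outcomes in which all levels below $\ell+1$ are dead. On these outcomes, success is a decision tree $\Phi$ of depth at most $k$ in table $\ell+1$. The success probability changes by at most

$$\Big|\sum_j\nu_j\,\mathbb E_\sigma\Phi(\mathrm{Tab}(\sigma,\alpha_j,0))-\Phi(0)\Big|\le3\zeta ,$$

by Lemma 5, equation (1), and $\sum_j|\nu_j|\le2$.

**(b) Let the seed blocks of level $\ell$ encrypt zeros.** After (a), luck at level $\ell$ is never consulted. Thus $K_\ell$ is used only to produce these ciphertexts, and they affect nothing else in the examples. Fix the learner's coins and all other data, including the plaintexts and all intended labels. Success is then a circuit of size $n^{O(q)}$ in $n^{O(q)}$ ciphertexts under a fresh key. For large $B$, Lemma 4 bounds the change by $n^{O(q)}\kappa^{-B}$.

**(c) Replace $v_\ell$ by $0$ in table $\ell$.** Outside this table, $\sigma_\ell$ was used in the seed block of level $\ell$ and the message block of level $\ell+1$. Both now encrypt zeros. So in each example, $\sigma_\ell$ is uniform and independent of everything outside this table. Condition on everything else and apply Lemma 5 to $v_\ell$ and to $0$. The change is at most $2\zeta$ per example.

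**(d) Let the message blocks of level $\ell$ encrypt zeros.** After (c), $K'_\ell$ is used only to produce these ciphertexts. The argument of (b) applies.

The total change is at most

$$5L(n^q+1)\zeta+n^{O(q)}\kappa^{-B}.$$

Since $L\le n$ and $n$ is polynomial in $\kappa$, this is $o(1)$ for a sufficiently large constant $B$. In the last experiment, the test input consists of encryptions of zeros. Its answer $y$ is a uniform bit independent of everything the learner and its hypothesis see. Success therefore has probability exactly $1/2$, a contradiction. ∎

## 6 Universality of the Dichotomy

We can now state Theorem 1 formally.

**Corollary 1.** *For every step class $\mathcal C$, the following are equivalent.*

1. *Unions of $\mathcal C$ are learnable.*
2. *Chains over $\mathcal C$ are efficiently learnable with budget $1$.*
3. *For some $\gamma\in(0,1]$, chains over $\mathcal C$ are efficiently learnable with budget $T^{1-\gamma}$.*

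*Proof.* Lemma 2 and Theorem 2 give $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Theorem 3 and Lemma 2 give $3\Rightarrow1$. ∎

The budget cannot be lowered to $0$ if one-way functions secure against circuits exist. The first sub-tasks can spell out a key, by evaluating either $c$ or its complement at a fixed point. The last step can then apply a pseudorandom function (Goldreich et al., 1986).

The table applies Corollary 1. "Nearly all" means that budget $T$ suffices and no budget $T^{1-\gamma}$ does.

| Step class | Its unions | Labels per example |
|---|---|---|
| Functions of $O(1)$ coordinates | Disjunctions over polynomially many features | One |
| Parities and their complements | Complements of affine subspaces | One |
| Any efficiently agnostically learnable class | Learnable, by Lemma 2 | One |
| Conjunctions and disjunctions | DNF formulas | Nearly all, unless DNF is learnable |
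| Halfspaces with polynomial weights | Unions of such halfspaces | Nearly all, unless these unions are learnable |

The first row recovers the learnability result of Rivest and Sloan. In the second, one learns the affine span of the negative examples. For the third, label the balanced mixture of a planted pair by its source. The concept has error at most $(1-\delta)/2$, so an agnostic learner yields a test.

The last two union problems are hard under assumptions on random constraint satisfaction (Daniely and Shalev-Shwartz, 2016) and on lattices (Klivans and Sherstov, 2009), respectively. Here these assumptions must be taken against non-uniform algorithms.

Finally, consider linear predictors over fixed features, the standard model of a network in the kernel regime.

**Corollary 2.** *Assume DNF formulas are not efficiently learnable. Consider tasks of the form*

$$z_t=\mathbf 1\{\langle w_t,\psi_t(x,z_{<t})\rangle>0\},$$

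*with known, efficiently computable features in $\{0,\pm1\}$, polynomially bounded integer weights, and nonzero inner products.*

- *With all labels concatenated, the perceptron learns these tasks in polynomial time.*
- *With $T^{1-\gamma}$ labels per example, no efficient learner does.*

*Proof.* The first claim follows from the perceptron mistake bound, online-to-batch conversion, and the union bound in Lemma 1.

For the second, it suffices to put every chain over conjunctions and disjunctions in this form. Such a concept is $\mathbf 1\{\langle w,(1,u)\rangle>0\}$ for an odd-valued form with integer weights $O(\lambda)$. Take $w_t=(w,1)$ and $u=\pi_t(x,z_{<t})$. On an active prefix, let $\psi_t=(\pm(1,u),0)$, according to whether $\Gamma_t$ copies or negates the concept. On an inactive prefix, let $\psi_t=(0,\pm1)$, according to the value of $\Gamma_t$. Now apply Corollary 1. ∎

## 7 Discussion

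Under complete supervision, all learnable step classes behave alike, and Lemma 1 cannot tell them apart. Limited supervision splits them into two kinds. For the first, it is enough to teach each sub-task on its own examples. For the second, polynomially many extra examples cannot make up for sparse annotation. No class has an intermediate requirement such as two labels, $\log T$ labels or $\sqrt T$ labels.

**Limitations.** We limit the labels per example for a given decomposition. We do not address the separate question of Wies et al. about shortening a decomposition to $O(1)$ sub-tasks. The converse is non-uniform, and its hard distributions are artificial. Its wiring performs substantial known computation, so restricted wirings may need fewer labels. Budgets of the form $T^{1-o(1)}$ below $T$ remain unclassified.

## Appendix A: One-Label Learnability Details

Fixing a test's samples and coins gives a function $h$ of the challenge, which we call a *trained test*. Write $\mathrm{adv}(h)=\mathbb E_{P_1}h-\mathbb E_{P_0}h$. Since $\mathrm{adv}(h)\le2$,

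$$\mathbb E\,\mathrm{adv}(h)\ge\frac1{2S}\quad\Longrightarrow\quad\Pr\Big[\mathrm{adv}(h)\ge\frac1{4S}\Big]\ge\frac1{8S}. \tag{2}$$

**Proof of Lemma 2.** Suppose unions are learnable, and fix a planted pair of rate $\delta$. Take $m=m_0(\lambda/\delta)^2$ for a large constant $m_0$. Generate an example by drawing a uniform bit $b$ and a tuple from $P_b^m$, labeled $b$. This label equals $\bigvee_ic(u_i)$ except with probability $e^{-\delta m}$.

Run the union learner with $\epsilon=1/10$. It uses $\mathrm{poly}(\lambda,m)$ examples. For large $m_0$, all their labels and one test label agree with the union with probability at least $0.9$. Its $\pm1$-valued hypothesis $H$ therefore predicts $b$ with expected error at most $1/5$, and so

$$\mathbb E\,H(P_1^m)-\mathbb E\,H(P_0^m)\ge1.$$

Put the challenge at a uniform position of a tuple, with fresh $P_1$ samples before it and fresh $P_0$ samples after it. Output $H$ on this tuple. By telescoping, the advantage is at least $1/m$.

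Conversely, suppose $\mathcal C$ is detectable, and put $S=S(\lambda,m)$. Fix a union of $m$ concepts and a distribution on which it is positive with probability $w$. If $|w-1/2|\ge1/(32S)$, a constant has correlation at least $1/(16S)$ with the $\pm1$ label.

Otherwise, choose $i$ such that $c_i(u_i)=1$ on at least a $1/m$ fraction of the positive examples. The laws of $u_i$ on negative and positive examples form a planted pair of rate $1/m$. By (2), with probability at least $1/(8S)$, a trained test on coordinate $i$ has correlation at least

$$\tfrac12\,\mathrm{adv}(h)-2|w-\tfrac12|\ge\frac1{16S}.$$

Repeating for every $i$ and validating on fresh examples gives a distribution-free weak learner with inverse-polynomial advantage. Schapire's (1990) boosting theorem converts any such learner into a polynomial-time learner of arbitrary accuracy. ∎

**Proof of Lemma 3.** Put $\Lambda=\theta/(64S^2)$ and $\tau=\theta\eta/(64S)$. Maintain a score $F(u)$, initially $0$, with potential

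$$\Psi(F)=\mathbb E\big[\mathbf 1\{b=1\}\ln(1+e^{-F(u)})+\Lambda\mathbf 1\{b=0\}\ln(1+e^{F(u)})\big].$$

Define measures

$$W_1(u)=\frac{\Pr[(u,1)]}{1+e^{F(u)}},\qquad W_0(u)=\frac{\Lambda\Pr[(u,0)]}{1+e^{-F(u)}},$$

with total masses $w_1,w_0$ and normalizations $P_1,P_0$. The *edge* of a $\pm1$-valued function $h$ is $\sum_uh(u)(W_1(u)-W_0(u))$.

In each round, form a list containing the two constants and $O(S\log(2/(\tau\beta)))$ independently trained tests of rate $\theta/3$. Obtain their samples from $P_0,P_1$ by rejection sampling, with a time limit that suffices when $w_0,w_1\ge\theta\eta/4$. Omit any test that runs out of time. Estimate all edges to within $\tau$. If some $h$ has estimated edge at least $3\tau$, replace $F$ by $F+\tau h$. Otherwise output $U=\{F\ge0\}$.

An accepted $h$ has edge at least $2\tau$. The logistic loss has second derivative at most $1/4$, so the update lowers $\Psi$ by at least $2\tau^2-\tau^2/8\ge\tau^2$. Initially $\Psi<1$, so there are at most $\tau^{-2}$ updates.

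Let $G=W_1(c=1)$. We claim that if $G>\theta\eta/2$, the list contains a function of edge at least $4\tau$ with high probability. A constant works unless $|w_1-w_0|<4\tau$, so assume this inequality. Then $w_1>\theta\eta/2$ and $w_0\ge\theta\eta/4$. Since $W_1(c=0)\le\eta$ and $W_0(c=1)\le\Lambda\eta$,

$$P_1(c=1)\ge\frac{G}{G+\eta}\ge\frac\theta3,\qquad P_0(c=1)\le\frac{4\Lambda}\theta=\frac1{16S^2}.$$

Conditioning $P_0$ on $c=0$ would give a planted pair. The test sees at most $S+1$ samples of $P_0$, so omitting this conditioning changes its advantage by at most $4(S+1)/(16S^2)\le1/(2S)$. By (2), the list contains $h$ with $\mathrm{adv}(h)\ge1/(4S)$ with high probability. Its edge is at least

$$w_1\,\mathrm{adv}(h)-|w_1-w_0|\ge\frac{\theta\eta}{8S}-4\tau=4\tau .$$

This proves the claim. With polynomial sample sizes and precision, a union bound over the rounds makes the total failure probability at most $\beta$.

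At termination, therefore, $G\le\theta\eta/2$ and $w_0\le w_1+4\tau\le G+\eta+4\tau\le2\eta$. Positive examples outside $U$ have weight at least $1/2$, and negative examples inside $U$ have weight at least $\Lambda/2$. Hence

$$\Pr[b=c(u)=1,\ u\notin U]\le2G\le\theta\eta,\qquad\Pr[b=0,\ u\in U]\le\frac{2w_0}\Lambda\le\frac{256S^2\eta}\theta.\qquad∎$$

## Appendix B: Negative Result Proofs

**Proof of Lemma 4.** Put $S=\kappa^B$. Consider the zero-sum game between a deterministic test of size $S$ and a planted pair of rate $\delta$, with the advantage as payoff. There are finitely many tests, and the planted pairs form a compact set, so the minimax theorem applies.

If the value exceeds $1/S$, some mixture of tests has advantage at least $1/S$ on every pair. Draw $O(S^3\lambda)$ tests from this mixture. By Hoeffding's inequality and a union bound over the $2^{(2S+1)\lambda}$ inputs, some such list has average output within $1/(4S)$ of the mixture's on every input. A random member of the list is a test of size $\kappa^{O(B)}$ with advantage at least $1/(2S)$ on every pair.

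If this happened for all large $\kappa$ at which planted pairs exist, $\mathcal C$ would be detectable. Indeed, the finitely many remaining values of $(\lambda,\delta)$ can be handled by estimating $P_0$ and $P_1$, whose total variation distance is at least $\delta$.

Thus, for arbitrarily large $\kappa$, some distribution $\mu$ holds every test of size $S$ to average advantage at most $1/S$. Negating the output gives the same bound in absolute value. Now change the $Q$ plaintext bits to zero one at a time. A distinguisher for one change is a test, with the other ciphertexts taken from its samples. Summing the $Q$ gaps proves the lemma. ∎

**Proof of Lemma 5.** There are at most $P=RA$ points. Whatever $v$ is, the columns of any $r$ distinct points are independent and uniform. For a set $I$ of points, let $w(I)$ be the table that they alone produce.

Call a set $J$ of points *closed* if, for every $I\subseteq J$, the run of $\Phi$ on $w(I)$ reads no location of a point outside $J$. In that case,

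$$\Phi(w(I))=\Phi(w(I\cap J))\quad\text{for every set }I\text{ of points}, \tag{3}$$

because the two tables differ only at locations that the second run does not read.

Start from $J=\varnothing$ and add an offending point as long as $J$ is not closed. Suppose this process adds $r$ points $p_1,\dots,p_r$. Each $p_s$ then lies among at most $2^{s-1}k$ locations determined by the locations of $p_1,\dots,p_{s-1}$. By $r$-wise independence and a union bound over ordered tuples, this has probability at most $(2^rPk/n)^r$. Outside this event, there is a closed set $J$ with $|J|<r$.

Define

$$\Delta(K)=\sum_{I\subseteq K}(-1)^{|K\setminus I|}\Phi(w(I)).$$

Möbius inversion gives $\Phi(\mathrm{Tab}(\sigma,a,v))=\sum_K\Delta(K)$. By (3), $\Delta(K)=0$ unless $K\subseteq J$. So outside the exceptional event,

$$\Phi(\mathrm{Tab}(\sigma,a,v))=\sum_{|K|<r}\Delta(K).$$

The two sides always differ by at most $1+\sum_{s<r}(2P)^s\le(2P)^r$. Their expectations therefore differ by at most $(2P)^r(2^rPk/n)^r=\zeta$.

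For $|K|<r$, the value $\mathbb E\Delta(K)$ depends only on the numbers $s_1,\dots,s_R$ of points that $K$ has in each row. In particular, it does not depend on $a$ or $v$. There are $\prod_i\binom a{s_i}$ sets with these numbers, and this is a polynomial in $a$ of degree $|K|$. Hence $\varphi(a)=\sum_{|K|<r}\mathbb E\Delta(K)$ is the required polynomial. ∎

**Proof of Lemma 6.** The weights $\rho_j+o\nu_j$ are positive and sum to $1+o$. Both $\rho_0$ and $\nu_0$ exceed $1/2$, so $\alpha_0$ has probability at least $1/2$.

For $j\ge1$ we have $|\nu_j/\rho_j|=1/g$, so $o'_j\in[1/(2g),2/g]$. For $j=0$,

$$0<\Big(1+\frac1g\Big)\frac{\nu_0}{\rho_0}\le\frac{(1+1/g)(1+g^{-2})}{1-1/g}\le1+\frac3g .$$

Since $o\le1/3$, this gives $1/g\le o'_0\le o+2/g$, proving part 1.

For part 2, observe that $1+o'_j=(1+1/g)(\rho_j+o\nu_j)/\rho_j$. After a forced move, the probability of choosing $\alpha_j$ and then continuing past that level is

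$$\frac{\rho_j+o\nu_j}{1+o}\cdot\frac1{1+o'_j}=\frac{\rho_j}{1+o}\cdot\frac1{1+1/g}.$$

This equals the corresponding probability after a free move. From then on the two processes agree, because a free move that continues draws from $\rho$ and resets the odds.

The entire difference $o\nu_j/(1+o)$ in the probability of choosing $\alpha_j$ therefore falls on the sequence $(\alpha_j,0,0,\dots)$. The only other difference is the probability $o/(1+o)$ that a free move stops at once. ∎

**Proof of Lemma 7.** Given the levels above it, an alive level $\ell\le L$ has multiplicity $1$ with probability at least $1/2$. It is therefore lucky with probability at least $\delta^r/2\ge\kappa^{-r}/2$. We exclude three events.

1. *Some odds exceed $1/3$ within the first $L$ levels.* By Lemma 6, this requires at least $g/9=2\kappa^{r+1}$ consecutive unlucky levels. Its probability is at most $Le^{-\kappa}$.
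2. *Level $L+1$ is alive.* The odds are always at least $1/(2g)$. Each alive level is thus the last with conditional probability at least $\kappa^{-r}/(6g)=3\kappa/L$. The probability of this event is at most $e^{-3\kappa}$.
3. *For some message bit equal to $1$, the concept is $0$ on all $\kappa^2$ of its encryptions.* This has probability at most $L(r+1)\kappa\,e^{-\kappa}$.

These probabilities sum to at most $3Ze^{-\kappa}$. Suppose none of the events occurs, and follow the chain from level $L$ upward.

A dead level has only encryptions of zero, on which the concepts vanish. It is decoded as dead and produces the zero table. The deepest alive level, if there is one, stopped by a free move with odds at most $1/3$, so it is lucky. Its seed rows and decoded state are therefore correct, and so are its message rows.

Whenever an alive level $\ell+1$ has the correct state and table, (F1) recovers $v_{\ell+1}$. Since the third event did not occur, the ORs recover the state of level $\ell$. Its table is then correct as well. By induction, all tables and the answer $y$ are as intended. ∎
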